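\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{times}
\usepackage[margin=25mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\real}{\operatorname{Re}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\im}{\mathbf{i}}
\newcommand{\srad}{\boldsymbol{\rho}}
\newcommand{\Met}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\dfn}{\triangleq}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{rem}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Limits of Lifted Componentwise Analysis for\\ Continuous-time Switching Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
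\maketitle

\begin{abstract}
  The componentwise method of Haimovich and Seron bounds the state of a perturbed switching linear system whenever a change of coordinates gives the modes a common Hurwitz Metzler majorant. We study how much is gained by first lifting the system to a linear system of higher dimension. Lifting to homogeneous polynomials of high degree removes the conservativeness of the quadratic stability test, and also that of the discrete-time componentwise test. We show that this fails for the continuous-time componentwise test. We construct a planar system with four modes and a quartic Lyapunov function whose lifted modes are not simultaneously diagonally dominant in any basis of the homogeneous polynomials of any degree. The proof rests on a sharp inequality for the spin matrices, valid in bases that need not be orthogonal.
  We then allow arbitrary continuously differentiable lifts, whose coordinates may be linearly dependent. If fixed modes spanning $\R^{n\times n}$, $n\ge2$, are joined by a mode of small norm $\alpha$, then a Hurwitz majorant requires at least of the order of $\alpha^{-(n-1)}$ redundant coordinates. When the lifted matrices depend linearly on the modes, the bound improves to $\alpha^{-2(n-1)}$, and this order is attained.
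\end{abstract}

\section{Introduction}
\label{sec:intro}

A switching linear system evolves according to one of finitely many linear modes, and the active mode may change arbitrarily. When persistent perturbations act on such a system, one seeks invariant sets and ultimate bounds for its state. The componentwise method, introduced in \cite{KHS} and extended to switching systems in \cite{HS10}, obtains them by comparison with a single positive linear system. Haimovich and Seron \cite{HS12} extended the method to perturbations bounded by a nonlinear function of a delayed state. All their bounds require a complex change of coordinates after which a Metzler matrix that majorizes all the modes is Hurwitz. They proved that this requirement implies the existence of a common quadratic Lyapunov function (CQLF), a fact earlier stated in \cite{MMK}. The method therefore misses many stable systems.

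There are two standard remedies for a test of this kind. The first is to raise the degree. The monomials of degree $d$ in the state obey another switching linear system, to which the test can be applied \cite{Zel,AKCF}. Every exponentially stable switching system passes the CQLF test in this way when $d$ is large. This remedy appears well suited to \cite{HS12}, because lifting turns a bounded perturbation into one with a nonlinear state-dependent bound, which is the case treated there. The second remedy is to use redundant coordinates. Molchanov and Pyatnitskiy \cite{MP} showed that every exponentially stable switching system becomes diagonally dominant in sufficiently many linearly dependent linear coordinates.

Known lower bounds show that no complexity fixed in advance suffices for all systems. This was proved for polynomial Lyapunov functions in \cite{MBC}, for several classes of functions in discrete time in \cite{AJ}, and for piecewise polynomial functions with bounded degree and number of pieces in \cite{MCS}. In these results the system depends on the bound imposed on the complexity. They do not decide whether a given stable system passes the componentwise test at some degree.

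This paper makes three contributions. The first is a sharp lower bound on the off-diagonal entries of lifted $2\times2$ matrices, valid for every degree and every basis. The matrices involved are the spin matrices of quantum mechanics. Choi \cite{Choi} and Hastings and Loring \cite{HL} showed that an index obstruction keeps these far, in operator norm, from commuting Hermitian matrices, and hence from being diagonal in a common orthonormal basis. Our bound comes from the same obstruction. It is entrywise, allows the arbitrarily ill-conditioned bases that the componentwise method may use, and has the best constant in every degree.

The second contribution is an explicit planar system, with a quartic Lyapunov function, that fails the componentwise test in every basis of the homogeneous polynomials of every degree. It also fails the weaker test of simultaneous diagonal dominance, and so do all nearby systems. The third contribution is a lower bound on the number of redundant coordinates that the Hurwitz majorant condition requires, in any dimension and for arbitrary $C^1$ lifts, when the modes span all matrices and one further mode is slow. For lifts that depend linearly on the modes, we give a construction of matching order. Thus redundancy is needed, and cannot be traded for degree.

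Section~\ref{sec:form} defines lifts and the two tests. Section~\ref{sec:main} recalls the earlier results and states ours, Section~\ref{sec:ex} applies them to specific systems, and Section~\ref{sec:conc} concludes. The proofs are collected in the appendix.

\textbf{Notation.} For a matrix $M$, we write $M'$ for the transpose, $M^*$ for the conjugate transpose, $|M|$ for the entrywise modulus, $\srad(M)$ for the spectral radius, and $\off(M)$ for $M$ with its diagonal replaced by zeros. The symbols $\preceq$ and $\prec$ denote entrywise inequalities, whereas $\le$ between Hermitian matrices is the semidefinite order. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The matrix units are $E_{jk}$, $\im=\sqrt{-1}$, and $\partial z(x)$ is the Jacobian of a map $z$. The space of complex homogeneous polynomials of degree $d$ on $\R^n$ is $\Pol_d$, with $\Pol_{-1}=\{0\}$.

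\section{Problem Formulation}
\label{sec:form}

We first describe the condition on which the componentwise method relies, and then the lifts to which it will be applied.

\subsection{Problem statement}

Consider the switching system
\begin{equation}
  \label{eq:sys}
  \dot x(t)=A_{\sigma(t)}x(t)+H_{\sigma(t)}w(t),
\end{equation}
where $x(t)\in\R^n$, $n\ge2$, the signal $\sigma$ takes finitely many values, and $w$ is a perturbation. We call (\ref{eq:sys}) \emph{stable} if, for $w=0$, it is exponentially stable uniformly in $\sigma$. For a complex square matrix $M$, let $\Met(M)$ have diagonal entries $\real M_{aa}$ and off-diagonal entries $|M_{ab}|$. The method of \cite{HS12} requires an invertible $V\in\C^{n\times n}$ such that, with $\Lambda_i=V^{-1}A_iV$, the entrywise maximum
\begin{equation}
  \label{eq:Lam}
  \Lambda\dfn\max_i\Met(\Lambda_i)
\end{equation}
is Hurwitz. We ask whether, and at what cost, this condition can be met when $V^{-1}x$ is replaced by a longer vector of nonlinear functions of $x$.

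\subsection{Definitions and properties}

\begin{defn}[Lift]
  A \emph{lift} of size $m$ consists of a $C^1$ map $z:\mathcal O\to\C^m$, not identically zero, on a connected open set $\mathcal O\subseteq\R^n$, and matrices $\Lambda_i\in\C^{m\times m}$ such that
  \begin{equation}
    \label{eq:lift}
    \partial z(x)A_ix=\Lambda_iz(x)\quad\text{for all $x\in\mathcal O$ and all $i$.}
  \end{equation}
  Let $\E\subseteq\C^m$ be the span of the values of $z$, and let $m_0=\dim\E$. The \emph{redundancy} is $r=m-m_0$, and the lift is \emph{irredundant} if $r=0$. The lift is \emph{homogeneous of degree $d\ge1$} if the components of $z$ lie in $\Pol_d$. It is \emph{linear in the modes} if every real linear relation among the $A_i$ also holds among the $\Lambda_i$.
\end{defn}

The number $m_0$ is also the dimension of the space $\F$ of functions spanned by the components of $z$. Irredundant lifts and Kronecker powers are linear in the modes. An invertible linear transformation of a lift is again a lift, so the search for $V$ is included in the choice of $z$.

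\begin{defn}[Admissible and dominant lifts]
  A lift is \emph{admissible} if the matrix $\Lambda$ in (\ref{eq:Lam}) is Hurwitz. It is \emph{dominant} if there is $p\succ0$ such that $\Met(\Lambda_i)p\prec0$ for all $i$.
\end{defn}

A real matrix $M$ is Metzler if $\off(M)\succeq0$. Such a matrix is Hurwitz if and only if $Mp\prec0$ for some $p\succ0$ \cite[Ch.~6]{BP}. In particular, a matrix $C\succeq0$ satisfies $\srad(C)<t$ if and only if $Cp\prec tp$ for some $p\succ0$. It also follows that every admissible lift is dominant. Dominance avoids the maximum in (\ref{eq:Lam}), and is unaffected if each mode is multiplied by its own positive constant.

\begin{rem}
  Suppose that $z$ is homogeneous of degree $d$ and vanishes only at the origin. Then $\zeta=z(x)$ satisfies $\dot\zeta=\Lambda_\sigma\zeta+\partial z(x)H_\sigma w$, and $\|x\|$ is at most a constant times $\|\zeta\|^{1/d}$. For bounded $w$, the lifted perturbation is therefore at most a constant times $\|\zeta\|^{1-1/d}$. This is a monotone nonlinear bound of the type considered in \cite{HS12}.
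\end{rem}

\section{Main Results}
\label{sec:main}

Section~\ref{sec:prev} reviews what linear coordinates and lifts are known to achieve. Section~\ref{sec:ineq} gives the inequality behind the planar construction of Section~\ref{sec:planar}. Section~\ref{sec:red} deals with general lifts in any dimension.

\subsection{Previous results}
\label{sec:prev}

\begin{theorem}[\cite{HS10}; Theorems 1 and 2 of \cite{HS12}]
  Suppose that the lift $z=V^{-1}x$ is admissible. If $|V^{-1}H_iw(t)|\preceq\bar w$ for all $i$ and $t$, then $\limsup_{t\to\infty}|V^{-1}x(t)|\preceq-\Lambda^{-1}\bar w$. Moreover, the $A_i$ have a CQLF.
\end{theorem}

\begin{rem}
  \label{rem:complete}
  Three closely related tests are passed by every stable system. We recall the standard reasons.
  \begin{enumerate}[(i)]
  \item \emph{Dominance with redundancy.} There is a dominant lift of degree one \cite{MP}.
  \item \emph{A CQLF after lifting.} Choose a norm whose unit ball $\mathcal B$ satisfies $e^{A_it}\mathcal B\subseteq e^{-\gamma t}\mathcal B$ for all $t\ge0$, with $\gamma>0$. For $f\in\Pol_d$, a change of variables gives
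    \[
      \int_{\mathcal B}|f(e^{A_it}x)|^2dx\le e^{-(\tr A_i+\gamma(2d+n))t}\int_{\mathcal B}|f(x)|^2dx.
    \]
    Hence, for large $d$, the lifted matrices in any basis of $\Pol_d$ have a CQLF.
  \item \emph{The componentwise test in discrete time.} For a stable system $x^+=A_\sigma x$, choose a norm on $\C^n$ in which all $A_i$ have norm at most $\gamma<1$. The maps $f\mapsto f\circ A_i$ on $\Pol_d$ have norm at most $\gamma^d$ for the supremum over the unit ball. In an Auerbach basis, their matrices $\Lambda_i$ have entries of modulus at most $\gamma^d$. Thus $\srad(\max_i|\Lambda_i|)\le\gamma^d\dim\Pol_d<1$ for large $d$ (cf.\ \cite{BN}).
  \end{enumerate}
\end{rem}

\subsection{An inequality valid in every basis}
\label{sec:ineq}

Define
\[
  S_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad
  S_2=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
  J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
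\]

\begin{theorem}
  \label{thm:ineq}
  Let $n=2$ and $d\ge1$, and let the components of $z$ form any basis of $\Pol_d$. Define $\pi(A)$ by $\partial z(x)Ax=\pi(A)z(x)$, and let
  \begin{equation}
    \label{eq:C}
    C\dfn\off\big(|\pi(S_1)|+|\pi(S_2)|+|\pi(J)|\big).
  \end{equation}
  Then $\srad(C)\ge2d$. Equality holds for the monomial basis.
\end{theorem}

Up to scalar factors and a common similarity, the three matrices in (\ref{eq:C}) are the spin matrices of spin $d/2$. Since $\pi(\id)=d\,\id$, lifting multiplies a uniform damping by $d$. Theorem~\ref{thm:ineq} shows that it multiplies the least attainable coupling by exactly the same factor.

\subsection{A system that fails at every degree}
\label{sec:planar}

\begin{theorem}
  \label{thm:planar}
  For $c>0$ and $\omega\ge4$, consider the planar system with modes
  \begin{equation}
    \label{eq:modes}
    A_{1,2}=-c\,\id\pm S_1-\omega J,\qquad A_{3,4}=-c\,\id\pm S_2+\omega J.
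  \end{equation}
  \begin{enumerate}[(a)]
  \item Stability. If $c>(1+1/\omega)/\sqrt2$, then the system is stable, with common Lyapunov function
    \begin{equation}
      \label{eq:L}
      L(x)=(x_1^2+x_2^2)^2+\frac{\sqrt2}{\omega}\,x_1x_2(x_1^2-x_2^2).
    \end{equation}
    If $c\le1/\sqrt2$, then it is not stable.
  \item Failure at every degree. If $c\le2\omega/(2\omega+1)$, then no irredundant homogeneous lift is dominant. In particular, none is admissible.
  \item Success at degree one. If $c>1$, then some lift $z=V^{-1}x$ is admissible.
  \item Robustness. If $(1+1/\omega)/\sqrt2<c<2\omega/(2\omega+1)$, then stability and the conclusion of (b) persist under all sufficiently small perturbations of the four matrices.
  \end{enumerate}
\end{theorem}

The interval in Theorem~\ref{thm:planar}(d) is nonempty for every $\omega\ge4$. Hence there is an open set of stable planar systems to which the componentwise method cannot be applied in any basis of any $\Pol_d$, in contrast with the three tests of Remark~\ref{rem:complete}. Because part~(b) concerns dominance, neither removing the maximum from (\ref{eq:Lam}) nor rescaling the modes avoids the failure.

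Parts (a)--(c) also measure the gain from lifting. As $\omega\to\infty$, the damping needed for stability tends to $1/\sqrt2$. The damping needed by the best irredundant homogeneous lift tends to $1$, which the original method of \cite{HS12} already attains.

\subsection{General lifts: the amount of redundancy}
\label{sec:red}

We now drop homogeneity and allow redundant coordinates. The results below concern admissibility, which is the condition used in \cite{HS12}.

\begin{theorem}
  \label{thm:lower}
  Let $n\ge2$ and let $A_1,\dots,A_N$ span $\R^{n\times n}$. There exist $\alpha_0,\kappa>0$, depending only on these matrices, with the following property. Let $0<\alpha\le\alpha_0$ and $\|A_0\|\le\alpha$. Then every admissible lift of the system with modes $A_0,A_1,\dots,A_N$ is polynomial, and its degree $d$ and redundancy $r$ satisfy:
  \begin{enumerate}[(a)]
  \item Arbitrary lifts. $d\ge\kappa\alpha^{-1}$ and $r\ge\kappa\alpha^{-(n-1)}$.
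  \item Lifts linear in the modes. $d\ge\kappa\alpha^{-2}$ and $r\ge\kappa\alpha^{-2(n-1)}$.
  \end{enumerate}
\end{theorem}

The bounds on $r$ hold however large the degree and the size of the lift may be. In particular, no finite family of linearly independent $C^1$ functions gives an admissible lift, even on a small open set.

\begin{rem}
  \label{rem:convex}
  It suffices that $A_0$ be a convex combination of the modes of a system that includes $A_1,\dots,A_N$. Indeed, the same combination $\Lambda_0$ of the lifted matrices satisfies (\ref{eq:lift}) and $\Met(\Lambda_0)\preceq\Lambda$. On the other hand, unlike Theorem~\ref{thm:planar}, Theorem~\ref{thm:lower} depends on the relative speeds of the modes: its hypothesis can be lost if they are rescaled separately.
\end{rem}

The next result gives a matching construction. Its coordinates are powers of linear forms, known in physics as coherent states. The use of an overcomplete family to avoid the obstruction for spin matrices is familiar in that setting; see, for example, \cite{Has}.

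\begin{theorem}
  \label{thm:upper}
  Suppose that all modes satisfy $\|A_i\|\le1$ and $A_i+A_i'\le-2\alpha\id$, with $0<\alpha\le1$. Then there is an admissible homogeneous lift, linear in the modes and vanishing only at the origin, with $d\le K_n\alpha^{-2}$ and $m\le K_n\alpha^{-2(n-1)}$. The constant $K_n$ depends only on $n$.
\end{theorem}

\begin{cor}[Exact order]
  \label{cor:order}
  Let $A_1,\dots,A_N$ span $\R^{n\times n}$ and have a CQLF, and add the mode $A_0=\alpha A_1$. Among admissible lifts linear in the modes, the least size and the least redundancy are both of exact order $\alpha^{-2(n-1)}$ as $\alpha\to0^+$, and the least degree is of exact order $\alpha^{-2}$.
\end{cor}
\begin{proof}
  The lower bounds are Theorem~\ref{thm:lower}(b). After a fixed change of coordinates and of time scale, Theorem~\ref{thm:upper} applies with a constant multiple of $\alpha$.
\end{proof}

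\section{Examples}
\label{sec:ex}

\subsection{Four planar modes}

Take $c=0.9$ and $\omega=5$ in (\ref{eq:modes}) and multiply the modes by $10$. This gives
\[
  \begin{bmatrix}1&50\\-50&-19\end{bmatrix},\quad
  \begin{bmatrix}-19&50\\-50&1\end{bmatrix},\quad
  \begin{bmatrix}-9&-40\\60&-9\end{bmatrix},\quad
  \begin{bmatrix}-9&-60\\40&-9\end{bmatrix}.
\]
By (\ref{eq:Ldot}) in the appendix, the function (\ref{eq:L}) satisfies $\dot L\le-2\|x\|^4$ along each of these modes. The state is therefore ultimately bounded under every bounded perturbation. Since $0.9<10/11$, Theorem~\ref{thm:planar}(b) shows that a search for a Hurwitz majorant over the bases of $\Pol_d$ must fail for every $d$.

\subsection{Two lightly damped rotations}

Consider the $n^2$ modes $-2\id+E_{jk}$, which span $\R^{n\times n}$, together with the two modes $-\alpha\id\pm\Omega$, where $\Omega$ is a fixed real skew-symmetric matrix. The function $\|x\|^2$ is a CQLF for every $\alpha>0$. The last two modes average to $-\alpha\id$, so Remark~\ref{rem:convex} applies. For $n=3$ and small $\alpha$, every admissible lift has at least of the order of $\alpha^{-2}$ redundant coordinates. For lifts linear in the modes, the order $\alpha^{-4}$ is necessary and sufficient.

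\section{Conclusions}
\label{sec:conc}

We have shown that raising the degree does not remove the conservativeness of the continuous-time componentwise method. An open set of stable planar systems fails even the test of simultaneous diagonal dominance in every basis of homogeneous polynomials. For spanning modes joined by a slow mode, a Hurwitz majorant requires many redundant coordinates in every $C^1$ lift, and we have found the exact order for lifts linear in the modes. Two questions are not settled here. We do not know whether the systems of Theorem~\ref{thm:planar}(d) have dominant irredundant lifts that mix different degrees. For lifts not required to be linear in the modes, our results only place the exponent of the least redundancy in Corollary~\ref{cor:order} between $n-1$ and $2(n-1)$.

\appendix

\section{Proofs}

\subsection{Preliminary Lemmas}

The first lemma identifies a rank deficiency on which both lower bounds rely. For $n=2$ and a single degree, it is the dimension count behind the index computed in \cite[Example~3.3]{HL}.

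\begin{lem}
  \label{lem:rank}
  Consider a lift of a system whose modes span $\R^{n\times n}$. For $A\in\C^{n\times n}$, let $\pi(A)$ be the operator on $\E$ given by $\pi(A)z(x)=\partial z(x)Ax$. Then:
  \begin{enumerate}[(i)]
  \item $\F=\bigoplus_{l\in\mathcal K}\Pol_l$ for a finite nonempty set $\mathcal K$ of degrees.
  \item For any $f_1,\dots,f_n\in\C^n$, the block operator $[\pi(f_jf_k^*)]_{j,k}$ on $\E^n$ has rank at most $m_0-\Delta$, where
    \begin{equation}
      \label{eq:Delta}
      \Delta\dfn\sum_{l\in\mathcal K}(\dim\Pol_l-\dim\Pol_{l-1})=\sum_{l\in\mathcal K}\binom{l+n-2}{n-2}.
    \end{equation}
  \end{enumerate}
\end{lem}
\begin{proof}
  Each $A$ is a complex combination of the modes, and $\pi(A)$ is the restriction to $\E$ of the same combination of the $\Lambda_i$. Thus $\pi$ is well defined and linear.

  (i) Taking $A=E_{jk}$ shows that $\F$ is invariant under $\mathcal T_{jk}=x_k\partial_j$. Where $x_k\ne0$ we have $\partial_jf=(\mathcal T_{jk}f)/x_k$, so by induction the elements of $\F$ are smooth on the connected set $\mathcal O\setminus\{0\}$. For $j\ne k$ we have $\mathcal T_{kk}\mathcal T_{jk}-\mathcal T_{jk}\mathcal T_{kk}=\mathcal T_{jk}$. Hence all positive powers of $\mathcal T_{jk}$ on $\F$ have trace zero, and $\mathcal T_{jk}^m=x_k^m\partial_j^m$ vanishes on $\F$. It follows that $\partial_j^mf=0$ for all $j$ and all $f\in\F$, so $\F$ consists of polynomials. Invariance under the $\mathcal T_{kk}$ implies that $\F$ is spanned by monomials. Invariance under the remaining $\mathcal T_{jk}$ implies that, with each monomial, $\F$ contains all those of the same degree.

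  (ii) The vectors $(t_kz(x))_k$, with $t\in\C^n$ and $x\in\mathcal O$, span $\E^n$. The block operator maps such a vector to
  \[
    \Big(\sum_kt_kf_k^*x\Big)\big(\partial z(x)f_j\big)_j.
  \]
  Its range is thus contained in the span of the values of $x\mapsto(\partial z(x)f_j)_j$. That span has the same dimension as the span of the scalar components of this map, and these components lie in $\bigoplus_{l\in\mathcal K}\Pol_{l-1}$.
\end{proof}

The second lemma shows that nearly diagonal operators can have such a deficiency only on a subspace of large codimension. Its second step adapts the device of projecting from a randomly chosen centre, due to Federer and Fleming \cite{FF}.

\begin{lem}
  \label{lem:core}
  Let $\E\subseteq\C^m$ have dimension $m_0\ge1$ and codimension $r$. Let $G_{jk}$, $1\le j,k\le n$, be operators on $\E$ such that $[G_{jk}]_{j,k}$ has rank at most $m_0-\Delta$, where $\Delta$ is a positive integer. Let $D_1,\dots,D_m\in\C^{n\times n}$ satisfy $\|D_a\|_F=1$, and put $D^{jk}=\diag((D_1)_{jk},\dots,(D_m)_{jk})$. Suppose that, for some $W\in\C^{m\times m}$ and some $\epsilon>0$ with $4n^3\epsilon^2\le1$,
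  \begin{equation}
    \label{eq:near}
    \|WG_{jk}v-D^{jk}v\|\le\epsilon\|v\|\quad\text{for all $v\in\E$ and all $j,k$.}
  \end{equation}
  Then $\Delta\le K\epsilon^2\min\{m_0,r\}$, where $K$ depends only on $n$.
\end{lem}
\begin{proof}
  Let $P$ be the orthogonal projection onto $\E$. For $v=(v_1,\dots,v_q)\in(\C^m)^q$, let $v^a\in\C^q$ collect the $a$-th entries of $v_1,\dots,v_q$. A family of rank-one orthogonal projections $\Pi_1,\dots,\Pi_m$ on $\C^q$ defines an orthogonal projection $\Pi$ on $(\C^m)^q$ by $(\Pi v)^a=\Pi_av^a$. Let $T$ be the compression of $\Pi$ to $\E^q$, and let $\lambda_1\ge\dots\ge\lambda_{qm_0}$ be its eigenvalues, which lie in $[0,1]$. We have
  \[
    \tr T=\sum_aP_{aa}=m_0=\sum_{a,b}|P_{ab}|^2,\qquad
    \tr T^2=\sum_{a,b}|P_{ab}|^2\tr(\Pi_a\Pi_b).
  \]
  Therefore
  \begin{equation}
    \label{eq:Q}
    \mathcal Q(\Pi)\dfn\frac12\sum_{a,b}|P_{ab}|^2\|\Pi_a-\Pi_b\|_F^2=\sum_l\lambda_l(1-\lambda_l).
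  \end{equation}
  Moreover, with $P$ acting on each of the $q$ copies of $\C^m$, the operator $T-T^2$ is the compression of $\Pi(\id-P)\Pi$. Its rank is at most $qr$, so at most $qr$ of the $\lambda_l$ lie in $(0,1)$. We apply these facts twice.

  \emph{Step 1: an upper bound.} Take $q=n^2$, and let $\Pi_a$ project onto the unit vector with entries $\overline{(D_a)_{jk}}$. The equation $\sum_{j,k}G_{jk}v_{jk}=0$ defines a subspace of $\E^q$ of codimension at most $m_0$. On this subspace, (\ref{eq:near}) gives
  \[
    \|\Pi v\|=\Big\|\sum_{j,k}D^{jk}v_{jk}\Big\|\le n\epsilon\|v\|.
  \]
  By the min--max principle, $\lambda_l\le n^2\epsilon^2<1$ for $l>m_0$. At most $n^2\min\{m_0,r\}$ of these eigenvalues are nonzero. Since $\tr T=m_0$, we have $\sum_{l\le m_0}(1-\lambda_l)=\sum_{l>m_0}\lambda_l$, and hence
  \begin{equation}
    \label{eq:step1}
    \mathcal Q(\Pi)\le2\sum_{l>m_0}\lambda_l\le2n^4\epsilon^2\min\{m_0,r\}.
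  \end{equation}

  \emph{Step 2: projections on $\C^n$.} The matrix $R_a=D_a^*D_a$ has trace one and is the partial trace of $\Pi_a$ over the index $j$. By the Cauchy--Schwarz inequality, $\|R_a-R_b\|_F^2\le n\|\Pi_a-\Pi_b\|_F^2$. Draw one Hermitian matrix $Y$ uniformly from the set $0\le Y\le\id/(4n)$. Let $\gamma_a$ be the gap between the two largest eigenvalues of $R_a+Y$. Almost surely all $\gamma_a$ are positive, and we let $\hat\Pi_a$ project onto the top eigenvector of $R_a+Y$. Then
  \[
    \frac{\gamma_a}2\|\hat\Pi_a-\hat\Pi_b\|_F^2\le\tr[(R_a+Y)(\hat\Pi_a-\hat\Pi_b)]\le\tr[(R_a-R_b)(\hat\Pi_a-\hat\Pi_b)],
  \]
  so $\|\hat\Pi_a-\hat\Pi_b\|_F\le2\|R_a-R_b\|_F/\gamma_a$.

  The matrix $R_a+Y$ lies between $0$ and $2\id$, and its density is bounded in terms of $n$. By Weyl's integration formula, Lebesgue measure on Hermitian matrices gives the eigenvalues $\xi_j$ a density proportional to $\prod_{j<k}(\xi_j-\xi_k)^2$. Thus the expectation of $\gamma_a^{-2}$ is bounded in terms of $n$. Taking expectations in the definition of $\mathcal Q(\hat\Pi)$, we can fix $Y$ such that
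  \begin{equation}
    \label{eq:step2}
    \mathcal Q(\hat\Pi)\le K'\mathcal Q(\Pi),
  \end{equation}
  with $K'$ depending only on $n$. The matrix $R_a+Y$ is positive semidefinite with top eigenvalue at least $1/n$, so we also have $\hat\Pi_a\le n(R_a+Y)\le nR_a+\id/4$.

  \emph{Step 3: a lower bound.} Take $q=n$, and let $\hat\lambda_l$ be the eigenvalues of the compression of $\hat\Pi$. The kernel of $[G_{jk}]_{j,k}$ has codimension at most $m_0-\Delta$ in $\E^n$. For $v$ in this kernel, (\ref{eq:near}) gives
  \[
    v^*\hat\Pi v\le n\sum_j\Big\|\sum_kD^{jk}v_k\Big\|^2+\frac14\|v\|^2\le\Big(n^3\epsilon^2+\frac14\Big)\|v\|^2\le\frac12\|v\|^2.
  \]
  Hence $\hat\lambda_l\le1/2$ for $l>m_0-\Delta$. These eigenvalues sum to at least $\Delta$, because the total is $m_0$. By (\ref{eq:Q}), $\mathcal Q(\hat\Pi)\ge\Delta/2$. Together with (\ref{eq:step1}) and (\ref{eq:step2}), this proves the lemma.
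\end{proof}

\subsection{Proof of Theorem~\ref{thm:ineq}}

We choose signs by maximizing a potential, as in Bang's solution of the plank problem \cite{Bang}. Positive weights are used to symmetrize the problem, as in work on majority colourings of digraphs \cite{GKP}.

Let $f_\pm=[1,\ \pm\im]'/\sqrt2$, so that
\begin{equation}
  \label{eq:ff}
  2f_\pm f_\pm^*=\id\pm\im J,\qquad 2f_\pm f_\mp^*=S_1\pm\im S_2.
\end{equation}
For $s\in\{+,-\}^{d+1}$, define the matrix $G(s)$ of order $d+1$ by
\[
  G_{ab}(s)=2\big[\pi(f_{s_a}f_{s_b}^*)\big]_{ab}.
\]
Up to the factor $2$, this is a submatrix of the block matrix of Lemma~\ref{lem:rank}(ii), whose rank is at most $d$. Hence $G(s)$ is singular for every $s$.

Let $s^{(a)}$ be $s$ with its $a$-th sign reversed. From (\ref{eq:ff}) and $\pi(\id)=d\,\id$ we obtain, for $b\ne a$,
\begin{equation}
  \label{eq:flip}
  \begin{gathered}
    G_{aa}(s)+G_{aa}(s^{(a)})=2d,\\
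    |G_{ab}(s)|+|G_{ab}(s^{(a)})|\le C_{ab},\qquad
    |G_{ba}(s)|+|G_{ba}(s^{(a)})|\le C_{ba}.
  \end{gathered}
\end{equation}
Suppose that $\srad(C)<2d$. Choose $p,\mu\succ0$ with $Cp\prec2d\,p$ and $C'\mu\prec2d\,\mu$, and define
\begin{align*}
  h_{ab}(s)&=\tfrac12\big(\mu_a|G_{ab}(s)|p_b+\mu_b|G_{ba}(s)|p_a\big),\\
  \phi_a(s)&=\mu_ap_a\real G_{aa}(s)-\sum_{b\ne a}h_{ab}(s),\\
  \Phi(s)&=\sum_a\mu_ap_a\real G_{aa}(s)-\sum_{a<b}h_{ab}(s).
\end{align*}
By (\ref{eq:flip}), for all $s$ and $a$,
\[
  \phi_a(s)+\phi_a(s^{(a)})\ge2d\,\mu_ap_a-\tfrac12\mu_a(Cp)_a-\tfrac12p_a(C'\mu)_a>0.
\]
Let $s$ maximize $\Phi$. Since $\phi_a$ consists of the terms of $\Phi$ that involve $s_a$,
\[
  \phi_a(s)-\phi_a(s^{(a)})=\Phi(s)-\Phi(s^{(a)})\ge0.
\]
Thus $\phi_a(s)>0$ for every $a$. The Hermitian part of $\diag(\mu)G(s)\diag(p)$ is then strictly diagonally dominant with positive diagonal, and so is positive definite. This contradicts the singularity of $G(s)$.

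In the monomial basis, $\pi(S_1)$ is diagonal. The matrices $|\pi(S_2)|$ and $|\pi(J)|$ have zero diagonal, and each of their rows sums to $d$. Hence $\srad(C)=2d$.

\subsection{Proof of Theorem~\ref{thm:planar}}

(a) Write $x=R[\cos\vartheta,\ \sin\vartheta]'$, $\varphi=2\vartheta$ and $\eta=1/(2\sqrt2\,\omega)$. Then $L=R^4(1+\eta\sin2\varphi)$ is positive definite, and
\[
  \frac{\dot L}{4R^4}=(1+\eta\sin2\varphi)\frac{\dot R}R+\eta\,\dot\vartheta\cos2\varphi.
\]
The pair $(\dot R/R,\dot\vartheta)$ equals $(1,0)$, $(\cos\varphi,-\sin\varphi)$, $(\sin\varphi,\cos\varphi)$ and $(0,1)$ along $\id$, $S_1$, $S_2$ and $J$, respectively. Set $(u,v)=\pm(\cos\varphi,\sin\varphi)$ for $A_{1,2}$, and $(u,v)=\pm(\sin\varphi,\cos\varphi)$ for $A_{3,4}$. In all four cases,
\begin{align*}
  \frac{\dot L}{4R^4}&=-c+u-\eta\omega(2u^2-1)+\eta v(1-2cu)\\
  &=-c+\frac1{\sqrt2}-\frac1{\sqrt2}\Big(u-\frac1{\sqrt2}\Big)^2+\eta v(1-2cu).
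\end{align*}
For $c\le1$ we have $|v(1-2cu)|\le2$, so
\begin{equation}
  \label{eq:Ldot}
  \dot L\le-4\Big(c-\frac{1+1/\omega}{\sqrt2}\Big)\|x\|^4.
\end{equation}
This proves the first assertion for $c\le1$. The case $c>1$ follows from $c=1$, since $\dot L$ decreases with $c$. If $c\le1/\sqrt2$, the convex combination $(A_1+A_3)/2$ has the eigenvalue $1/\sqrt2-c\ge0$, so the system is not stable.

(b) The modes satisfy
\begin{equation}
  \label{eq:ids}
  \begin{aligned}
    -4c\,\id&=A_1+A_2+A_3+A_4,&\qquad 2S_1&=A_1-A_2,\\
    4\omega J&=A_3+A_4-A_1-A_2,& 2S_2&=A_3-A_4.
  \end{aligned}
\end{equation}
They therefore span $\R^{2\times2}$. By Lemma~\ref{lem:rank}(i), the components of an irredundant homogeneous lift of degree $d$ form a basis of $\Pol_d$, and $\Lambda_i=\pi(A_i)$. Let $\Sigma=\off(\sum_i|\Lambda_i|)$. The identity for $\id$ gives $\sum_i\Met(\Lambda_i)=-4cd\,\id+\Sigma$, so dominance implies $\srad(\Sigma)<4cd$. The other three identities give $C\preceq(\frac12+\frac1{4\omega})\Sigma$. By Theorem~\ref{thm:ineq},
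\begin{equation}
  \label{eq:contr}
  2d\le\srad(C)<(2+1/\omega)\,cd,
\end{equation}
that is, $c>2\omega/(2\omega+1)$.

(c) The unitary matrix $V=[f_+,\ f_-]$, with $f_\pm$ as in (\ref{eq:ff}), gives $\Met(V^{-1}A_iV)=\left[\begin{smallmatrix}-c&1\\1&-c\end{smallmatrix}\right]$ for all $i$.

(d) The inequality $\dot L<0$ on the unit circle persists by compactness. The perturbed modes still form a basis of $\R^{2\times2}$, so (\ref{eq:ids}) holds with slightly changed coefficients on the right-hand sides. Those in the identity for $\id$ remain positive, and we absorb them into the modes, which does not affect dominance. The proof of (b) then gives (\ref{eq:contr}) with $2+1/\omega$ replaced by a nearby number independent of $d$. This is impossible for small perturbations, because $(2+1/\omega)c<2$.

\subsection{Proof of Theorem~\ref{thm:lower}}

The lift is polynomial by Lemma~\ref{lem:rank}(i). Discarding modes preserves admissibility, so we may assume that $A_1,\dots,A_N$ form a basis. Constants implicit in $O(\cdot)$ depend only on this basis. After a positive diagonal scaling of $z$, the matrix $\Lambda$ has negative row sums. There is also $\mu\succ0$ with $\Lambda'\mu\prec0$. Writing $\ell_a=-\Lambda_{aa}$, we have
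\begin{equation}
  \label{eq:weights}
  \real(\Lambda_i)_{aa}\le-\ell_a,\qquad
  \sum_{b\ne a}\Lambda_{ab}<\ell_a,\qquad
  \sum_{a\ne b}\mu_a\Lambda_{ab}<\mu_b\ell_b.
\end{equation}

In each of the two cases we construct a real basis $B_1,\dots,B_N$, diagonal matrices $\Theta_i=\diag(\Theta_{i,a})$, a positive diagonal matrix $g=\diag(g_a)$, and a norm $\|v\|_\nu^2=\sum_a\nu_a|v_a|^2$ such that
\begin{equation}
  \label{eq:goal}
  \max_{i\ge1}|\Theta_{i,a}|\ge g_a,\qquad
  \|g^{-1}(\pi(B_i)v-\Theta_iv)\|_\nu\le\epsilon_0\|v\|_\nu\quad\text{for all }v\in\E.
\end{equation}
We will have $\epsilon_0=O(\alpha)$ in case (b) and $\epsilon_0=O(\sqrt\alpha)$ in case (a).

\emph{Lifts linear in the modes.} Take $B_i=A_i$ and write $A_0=\sum_{i\ge1}t_iA_i$, so that $\tau\dfn\sum_i|t_i|=O(\alpha)$. Let $\Theta_i$ be the diagonal part of $\Lambda_i$, $g_a=\max_{i\ge1}|\Theta_{i,a}|$ and $\nu_a=\mu_a\ell_a$. Since $\Lambda_0=\sum_it_i\Lambda_i$, we have $0<\ell_a\le|(\Lambda_0)_{aa}|\le\tau g_a$. The Cauchy--Schwarz inequality and (\ref{eq:weights}) give
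\[
  \|g^{-1}(\Lambda_i-\Theta_i)v\|_\nu^2
  \le\tau^2\sum_a\frac{\mu_a}{\ell_a}\Big(\sum_{b\ne a}\Lambda_{ab}|v_b|\Big)^2
  \le\tau^2\sum_a\mu_a\sum_{b\ne a}\Lambda_{ab}|v_b|^2
  \le\tau^2\|v\|_\nu^2.
\]
Thus (\ref{eq:goal}) holds with $\epsilon_0=\tau$.

\emph{Arbitrary lifts.} Linear relations among the modes now hold only on $\E$, and the off-diagonal entries of $\Lambda$ need not be small. Take $B_i=A_0-A_i$, which form a basis for small $\alpha$. Write $-A_0=\sum_{i\ge1}t_iB_i$ with real $t_i$. Then $\tau\dfn\sum_i|t_i|=O(\alpha)$, and we may assume $\tau\le1/4$.

For $b\ne a$ and $i\ge0$, write $(\Lambda_i)_{ab}=\Lambda_{ab}\theta^i_{ab}$ with $|\theta^i_{ab}|\le1$. Given $v\in\C^m$, put
\[
  \delta_{ab}=v_b-\overline{\theta^0_{ab}}\,v_a,\qquad
  \beta_{i,a}=-(\Lambda_i)_{aa}-\sum_{b\ne a}\Lambda_{ab}\theta^i_{ab}\overline{\theta^0_{ab}}.
\]
By direct substitution and by (\ref{eq:weights}), respectively,
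\begin{align}
  \label{eq:row}
  (\Lambda_iv)_a&=-\beta_{i,a}v_a+\sum_{b\ne a}\Lambda_{ab}\theta^i_{ab}\delta_{ab},\\
  \label{eq:beta}
  \real\beta_{i,a}&>\sum_{b\ne a}\Lambda_{ab}\big(1-\real(\theta^i_{ab}\overline{\theta^0_{ab}})\big)\ge\frac12\sum_{b\ne a}\Lambda_{ab}|\theta^i_{ab}-\theta^0_{ab}|^2.
\end{align}
Define
\[
  \Gamma_a=(\real\beta_{0,a})|v_a|^2+\sum_{b\ne a}\Lambda_{ab}|\delta_{ab}|^2,\qquad
  U=-\sum_a\mu_a\real\big(\overline{v_a}(\Lambda_0v)_a\big).
\]
Expanding the squares gives
\[
  \Gamma_a=-2\real\big(\overline{v_a}(\Lambda_0v)_a\big)+\real(\Lambda_0)_{aa}\,|v_a|^2+\sum_{b\ne a}\Lambda_{ab}|v_b|^2.
\]
Multiplying by $\mu_a$, summing, and using (\ref{eq:weights}), we obtain
\begin{equation}
  \label{eq:energy}
  0\le\sum_a\mu_a\Gamma_a\le2U.
\end{equation}

For $i\ge1$, set $\Theta_{i,a}=\beta_{i,a}+\overline{\beta_{0,a}}$. Let $g_a=\max_{i\ge1}\real\Theta_{i,a}>0$ and $\nu_a=\mu_ag_a$. These quantities do not depend on $v$. By (\ref{eq:row}), the vector $y_i=(\Lambda_0-\Lambda_i-\Theta_i)v$ has entries
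\[
  (y_i)_a=-2(\real\beta_{0,a})v_a+\sum_{b\ne a}\Lambda_{ab}(\theta^0_{ab}-\theta^i_{ab})\delta_{ab}.
\]
The Cauchy--Schwarz inequality and (\ref{eq:beta}) give
\[
  |(y_i)_a|^2\le(4\real\beta_{0,a}+2\real\beta_{i,a})\Gamma_a\le4g_a\Gamma_a.
\]
Hence $\|g^{-1}y_i\|_\nu^2\le8U$ by (\ref{eq:energy}). Now let $v\in\E$ and $\|v\|_\nu=1$. Then $-\Lambda_0v=\sum_it_i(\Theta_iv+y_i)$, and therefore
\[
  U\le\tau\big(1+\sqrt{8U}\big)\le\tau(2+2U).
\]
Since $\tau\le1/4$, this yields $U\le4\tau$. Thus (\ref{eq:goal}) holds with $\epsilon_0=\sqrt{32\tau}$.

\emph{Conclusion in both cases.} Write $E_{jk}=\sum_ic^i_{jk}B_i$. For small $\alpha$, the coefficient matrix $(c^i_{jk})$ and its inverse are uniformly bounded. The matrices $\tilde D_a=[\sum_ic^i_{jk}\Theta_{i,a}]_{j,k}$ therefore satisfy $g_a=O(\|\tilde D_a\|_F)$. Put
\[
  D_a=\tilde D_a/\|\tilde D_a\|_F,\qquad W=\diag(1/\|\tilde D_a\|_F),\qquad G_{jk}=\pi(E_{jk}).
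\]
By (\ref{eq:goal}), condition (\ref{eq:near}) holds in the norm $\|\cdot\|_\nu$, with $\epsilon$ a constant multiple of $\sqrt\alpha$ in case (a) and of $\alpha$ in case (b). Multiplying the $a$-th coordinate by $\sqrt{\nu_a}$ makes this norm Euclidean and leaves diagonal matrices unchanged. For small $\alpha$, Lemmas~\ref{lem:rank}(ii) and~\ref{lem:core} now give
\begin{equation}
  \label{eq:final}
  \Delta\le K\epsilon^2\min\{m_0,r\},
\end{equation}
with $\Delta$ as in (\ref{eq:Delta}).

The degree of the lift is $d=\max\mathcal K$. Since $\dim\Pol_l=\frac{l+n-1}{n-1}\binom{l+n-2}{n-2}$, we have $m_0\le(d+1)\Delta$. The term $l=d$ of (\ref{eq:Delta}) gives $\Delta\ge(d+1)^{n-2}/(n-2)!$. Using (\ref{eq:final}) first with $m_0$ and then with $r$, we conclude that
\[
  d+1\ge\frac1{K\epsilon^2},\qquad
  r\ge\frac{\Delta}{K\epsilon^2}\ge\frac{(K\epsilon^2)^{-(n-1)}}{(n-2)!}.
\]
Both parts of the theorem follow for suitable $\alpha_0$ and $\kappa$.

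\subsection{Proof of Theorem~\ref{thm:upper}}

Let $d$ be the least integer with $\alpha\sqrt d>4(n-1)$. Orthogonality below refers to the Hermitian inner product. Choose unit vectors $u_1,\dots,u_m\in\C^n$ such that every unit vector is, up to a factor of modulus one, of the form
\begin{equation}
  \label{eq:net}
  u_a\cos t+y\sin t,\qquad\|y\|=1,\quad y\perp u_a,\quad0\le t\le\frac1{4\sqrt d}.
\end{equation}
Complex projective space is a compact manifold of real dimension $2(n-1)$, so this is possible with $m$ at most $d^{n-1}$ times a constant depending on $n$. Define $z_a(x)=(u_a'x)^d$.

Let $\psi$ be a linear functional on $\Pol_d$, and let $f(u)$ be its value on $x\mapsto(u'x)^d$. Then $f$ is a holomorphic homogeneous polynomial of degree $d$. Let $M$ be the maximum of $|f|$ on the unit sphere. For orthonormal $u,y$ and $|\zeta|\le d^{-1/2}$, we have $|f(u+\zeta y)|\le(1+1/d)^{d/2}M\le2M$. Cauchy's estimate gives $|\partial f(u)y|\le2\sqrt d\,M$. The curves (\ref{eq:net}) have unit velocity orthogonal to their position, so $M\le\max_b|f(u_b)|+M/2$. Consequently,
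\[
  M\le2\max_b|\psi(z_b)|,\qquad|\partial f(u)y|\le4\sqrt d\,\max_b|\psi(z_b)|.
\]
The first inequality shows that the $z_b$ span the same space as all $d$-th powers of linear forms, namely $\Pol_d$. Thus $z$ vanishes only at the origin.

For each $a$, fix an orthonormal basis $y_{a1},\dots,y_{a,n-1}$ of $u_a^\perp$. The second inequality holds for every $\psi$, so the Hahn--Banach theorem provides coefficients $c_{alb}$ with
\[
  d\,(u_a'x)^{d-1}(y_{al}'x)=\sum_bc_{alb}z_b(x),\qquad\sum_b|c_{alb}|\le4\sqrt d.
\]
Expanding $A_i'u_a$ in the basis $u_a,y_{a1},\dots,y_{a,n-1}$ gives
\[
  \partial z_a(x)A_ix=d\,(u_a^*A_i'u_a)z_a(x)+\sum_b\Big(\sum_l(y_{al}^*A_i'u_a)c_{alb}\Big)z_b(x).
\]
This formula defines matrices $\Lambda_i$ that satisfy (\ref{eq:lift}) and depend linearly on $A_i$. Since $\real(u_a^*A_i'u_a)\le-\alpha$ and $|y_{al}^*A_i'u_a|\le1$, we obtain
\[
  \Lambda\preceq-\alpha d\,\id+\Big[\sum_l|c_{alb}|\Big]_{a,b}.
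\]
Every row sum of the right-hand side is at most $-\alpha d+4(n-1)\sqrt d<0$. Hence $\Lambda$ is Hurwitz.

\end{document}
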